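\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\allowdisplaybreaks

\begin{document}
\title{All-Time Error Bounds For Constant Stepsize Stochastic Approximation Without Contraction, And The Critical Speed For Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar, Borkar and Shetty bounded, uniformly in time, the error with which constant stepsize stochastic approximation tracks a moving root. They assumed that all trajectories of the mean ODE contract towards one another, and argued that an all-time bound needs a hypothesis of this kind. We determine what holds without it. If the noise is non-degenerate, the unmodified scheme, started near the root, obeys an all-time bound of the same form. The time that the ODE takes to reach the root restricts the stepsize only polynomially, where the ODE method restricts it exponentially. We also find the largest trackable speed up to a constant factor. For a root that moves by $v$ per step in $\R^d$, the minimax error over a long horizon $n\le\infty$ has order $v^{1/3}$ if $v\le c/\min\{d,\log n\}$. For $v\ge b/\min\{d,\log n\}$, no algorithm does substantially better than a constant guess. Thus contraction can be dropped in every finite dimension, at the price of a time scale separation linear in the dimension.
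\end{abstract}

\section{Introduction}

\subsection{Background}

The Robbins--Monro scheme \cite{RM} finds a zero of a vector field from noisy evaluations. When the field changes with time, one keeps the stepsize $a$ fixed and runs
\begin{equation}\label{alg}
x_{n+1}=x_n+a\,[h_n(x_n)+M_{n+1}+\varepsilon_{n+1}],\qquad n\ge0,
\end{equation}
in $\R^d$. Here $M_{n+1}$ is martingale difference noise, $\varepsilon_{n+1}$ is an error of norm at most $\varepsilon^*$, and the aim is to follow the zero $z_n$ of $h_n$, which moves by at most $v$ per step.

Kumar, Borkar and Shetty \cite{KBS} gave a bound on the root mean square tracking error that holds for every $n$. Apart from a transient, its leading terms are $O(\varepsilon^*+v/a+d^{2.5}\sqrt a)$. Their key hypothesis, labelled $(\dagger)$, is that the linearization of the mean ordinary differential equation (ODE) around \emph{every} trajectory is uniformly exponentially stable. This forces any two trajectories together, so we call it contraction. It is much stronger than global stability of the root. The authors argue that a condition of this type is needed for an all-time bound, and name it as a place for improvement. They also observe that tracking requires some minimum separation of time scales, and stress the choice of stepsize in high dimension.

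Over a finite horizon, local stability of the root is enough. Over an infinite one, the noise eventually throws the iterate out of the stable neighbourhood, and something must bring it back. The ODE method does this by comparing the iterate with the ODE over the time $T$ that the latter needs to return. Without contraction the comparison rests on Gronwall's inequality, so $a$, $v/a$ and $\varepsilon^*$ must be exponentially small in $T$. We ask whether an all-time bound can avoid both contraction and this exponential restriction, and how fast the target may then move.

\subsection{Comparison with Prior Art}

The classical theory of tracking treats linear schemes or the limit of small stepsize \cite{BMP,GL}. Later non-asymptotic bounds assume strong convexity \cite{WVN,CDH} or affine contractions \cite{Kho}. The rate $v^{1/3}$ is well known; for strongly convex problems it holds at all small speeds, whatever the dimension \cite{CDH}.

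Mean square bounds for merely stable fields go back at least to \cite{BM}; see also \cite[Chapter 9]{Bor}. They use Gronwall's inequality. The Lyapunov approach \cite{CM,Kale} needs a Lyapunov function with controlled derivatives, and the converse theorem of \cite{Vid} controls these by Gronwall's inequality again. The local analysis of \cite{TB} needs no contraction, but it concerns decreasing stepsizes, for which the iterate may never escape.

Our upper bounds compare the rate of escape from the root with the rate of return. This idea is due to Freidlin and Wentzell \cite{FW}; see \cite{AIMM} for stochastic gradient descent. Those results describe the limit $a\to0$ for a fixed field. We need an estimate at a given stepsize, for a moving field and general martingale noise. We obtain it by inserting a stabilizing feedback through a change of measure, as in \cite{ATW,HMS}. The non-degeneracy condition on the noise is Pemantle's \cite{Pem}.

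Our lower bound hides the root in a random direction, a standard device in oracle complexity \cite{NY,JLGJ}. It also uses transient amplification by a non-normal matrix \cite{TE}. That rare runs of uninformative observations can dominate long-run performance is familiar from control over noisy channels \cite{SM}. We know of no earlier dimension-dependent speed threshold for tracking under noise of bounded total variance.

\subsection{Our contributions}

The main results are Theorems \ref{thm:plain} and \ref{thm:minimax}.

\begin{enumerate}
\item For non-degenerate noise, the unmodified scheme (\ref{alg}) has error $O(\varepsilon^*+v/a+\sqrt{ad})$ at all times, up to a transient and explicit remainders, without contraction. The leading constants depend only on the linearization at the root, and the restrictions on $a$, $v$ and $\varepsilon^*$ are polynomial in $T$. Shallow spurious attractors are allowed, and the target may be random and react to the iterates. Degenerate noise is handled by adding Gaussian noise.

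\item Suppose that the root is locally exponentially stable and globally attracting, at no prescribed rate. Then the critical speed for tracking up to time $n\le\infty$, over all algorithms, has order $1/\min\{d,\log n\}$. Below it the minimax error has the same order as for strongly convex problems. Above it the error has order one.

\item Up to a factor $\log d$, this obstruction persists for smooth, globally exponentially stable fields with convergence time $O(\log d)$. So the contention of \cite{KBS} is right for bounds uniform in both time and dimension, and fails in each fixed dimension.
\end{enumerate}

The results have the following limitations.

\begin{enumerate}
\item The all-time bounds assume a start near the root. For other starting points, Theorem \ref{thm:plain} bounds only the $\limsup$ of the error. That theorem also retains the moment hypothesis of \cite{KBS}.
\item The critical speed is a worst case over martingale noise. The noise in our lower bound depends on the query and is far from isotropic.
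\end{enumerate}

\subsection{Organization}

Section 2 states the assumptions and defines the minimax error. Section 3 proves the upper and lower estimates as a sequence of lemmas, and Section 4 combines them. Section 5 lists open questions. The appendix states a concentration inequality that we quote.

\subsection{Symbols and Notation}

Norms are Euclidean or operator norms. Parentheses give the defining section.
\begin{align*}
C,\beta,r&=\text{constants of local stability (2.1)}\\
G,T_0,N,\Theta&=\text{quantities derived from these (2.1)}\\
R,T,B,\mathcal A&=\text{range, duration, speed and cost of return paths (2.1)}\\
\sigma,\nu&=\text{size and non-degeneracy of the noise (2.1)}\\
C^*&=\text{fourth moment bound (2.1)}\\
\Sigma&=\text{total cost of a return (2.1)}\\
\mathcal R_n(v,d)&=\text{minimax error up to time $n$ (2.2)}\\
b,c&=\text{positive constants depending only on $C,\beta,r$ (generic)}
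\end{align*}

\section{Preliminaries}

\subsection{The tracking problem}

We work on a standard Borel probability space with a filtration $(\F_n)$. In (\ref{alg}), $x_n,h_n,z_n,M_n,\varepsilon_n$ are $\F_n$-measurable, $x_0$ and $z_0$ are deterministic, and $\|\varepsilon_n\|\le\varepsilon^*$. Rescaling $a$ lets us take the Lipschitz constant of the fields to be one. We assume the following for all $n$.

\begin{itemize}
\item[(A1)] The field $h_n$ is $1$-Lipschitz, $h_n(z_n)=0$, and
\[
\|z_{n+1}-z_n\|\le v,\qquad \sup_x\|h_{n+1}(x)-h_n(x)\|\le v.
\]

\item[(A2)] There are $C\ge1$, $\beta\in(0,1]$ and $r>0$ such that the Jacobian $A_n$ of $h_n$ at $z_n$ exists, $\|e^{tA_n}\|\le Ce^{-\beta t}$ for $t\ge0$, and
\[
\|h_n(x)-A_n(x-z_n)\|\le\frac{\beta}{32C^2}\|x-z_n\|\quad\text{if }\|x-z_n\|\le2Cr.
\]
We put
\[
G=\frac{4C}{\beta},\qquad T_0=\frac{\log(8C)}{\beta},\qquad N=\Big\lceil \frac{T_0}{a}\Big\rceil,\qquad \Theta=\frac{r^2}{512\,G^2T_0}.
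\]
For $a\le1$ we have $2\le T_0\le Na\le2T_0$.

\item[(A3)] There are $R,B>0$, $T\ge2T_0$ and $\mathcal A\ge0$ such that each $x$ with $\|x-z_n\|\le R$ is joined to $z_n$ by a $B$-Lipschitz path $u:[0,T]\to\R^d$ with
\[
\int_0^T\|\dot u(t)-h_n(u(t))\|^2\,dt\le\mathcal A.
\]

\item[(A4)] $\E[M_{n+1}|\F_n]=0$, and there are $\sigma\ge r$ and $\nu\in(0,1]$ such that for every unit vector $\theta$,
\[
\E\big[e^{|\langle\theta,M_{n+1}\rangle|/\sigma}\,\big|\,\F_n\big]\le2,\qquad
\E\big[\langle\theta,M_{n+1}\rangle^+\,\big|\,\F_n\big]\ge\nu\sigma.
\]

\item[(A5)] $C^*:=\sup_n\E[\|x_n-z_n\|^4]^{1/4}<\infty$.
\end{itemize}

In \cite{KBS}, $h_n=h(\cdot,y(n))$ with $\dot y=a\epsilon\gamma(y)$, so (A1) holds with $v=O(a\epsilon)$. If second derivatives are bounded by $L_2$, the remainder bound in (A2) holds for every $r\le\beta/(32C^3L_2)$. In particular $r$ may be decreased so that $r\le\sigma$.

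We call $\dot x=h_n(x)$, with $n$ fixed, the frozen ODE. If its root is globally asymptotically stable, uniformly in $n$, then (A3) holds with arbitrarily small $\mathcal A$. Indeed, follow the ODE to within distance $\eta$ of the root, and then go straight to the root in unit time. This gives $\mathcal A=4\eta^2$. Assumption (A3) also allows other equilibria and cycles, provided they are cheap to leave.

If the noise satisfies (A4) except for the last inequality, add an independent $\mathcal N(0,\sigma^2I)$ vector at each step. By Jensen's inequality, (A4) then holds with $3\sigma$ in place of $\sigma$ and with $\nu=1/8$.

The quantities $T$, $B$ and $\mathcal A$ will enter only through
\begin{equation}\label{Sigma}
\Sigma:=\mathcal A+T\Big(\varepsilon^*+\frac{Tv}{a}+aB+\sigma\sqrt{ad}\Big)^2 .
\end{equation}

\subsection{The minimax error}

Fix $C,\beta,r$. An \emph{instance of speed $v$} has two parts. The first is a deterministic sequence $(h_n)$ satisfying (A1) and (A2), such that $\|z_n\|\le1$ and every solution of $\dot x=h_n(x)$ converges to $z_n$. The second is a noise law for each time and query point, with mean zero and $\E e^{\|M\|}\le2$. The total variance of the noise is thus at most $2$ in every dimension.

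An \emph{algorithm} is told $C,\beta,r,v$ and $h_0$. At time $j$ it uses its past observations and private randomness to announce an estimate $\hat x_j$ and choose a query $q_j\in\R^d$. It then observes $h_j(q_j)+M_{j+1}$, with fresh noise. For $n\le\infty$ let
\[
\mathcal R_n(v,d)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \sup_{j\le n}\ \E\big[\|\hat x_j-z_j\|^2\big]^{1/2}.
\]
The constant guess $\hat x_j=0$ shows that $\mathcal R_n\le1$.

\section{Error bounds}

\subsection{Bound on the error over one window}

Put
\[
E_n=\max_{j\le N}\Big\|a\sum_{i=1}^jM_{n+i}\Big\|,\qquad D_n=E_n+\varepsilon^*+Nv .
\]

\begin{lem}\label{lem:window}
Assume (A1), (A2) and $a\le\beta/(32C^2)$. If $\|x_n-z_n\|\le r$ and $GD_n\le r/2$, then
\begin{align}
\|x_{n+j}-z_{n+j}\|&\le2C\|x_n-z_n\|+GD_n\qquad(0\le j\le N),\label{within}\\
\|x_{n+N}-z_{n+N}\|&\le\tfrac12\|x_n-z_n\|+GD_n\le r.\label{end}
\end{align}
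\end{lem}

\begin{proof}
Let $y_j=x_{n+j}-z_n-a\sum_{i=1}^jM_{n+i}$. By (A1),
\[
y_{j+1}=y_j+a[h_n(z_n+y_j)+p_j],\qquad\|p_j\|\le D_n .
\]
Since $\|A_n\|\le1$, we have $\|e^{aA_n}-I-aA_n\|\le a^2$. So whenever $\|y_j\|\le2Cr$,
\[
\|y_{j+1}-e^{aA_n}y_j\|\le a\Big(D_n+\frac{\beta}{16C^2}\|y_j\|\Big).
\]
Let $Y=\frac87(C\|y_0\|+2CD_n/\beta)$, which is at most $2Cr$. As $\sum_{l\ge0}aCe^{-\beta al}\le2C/\beta$, induction on $j$ gives
\[
\|y_j\|\le Ce^{-\beta aj}\|y_0\|+\frac{2CD_n}{\beta}+\frac{Y}{8C}\le Y .
\]
For $j=N$ the middle expression is at most $(\frac18+\frac17)\|y_0\|+\frac{16}{7}CD_n/\beta$. Both claims now follow from $\|x_{n+j}-z_{n+j}\|\le\|y_j\|+D_n$.
\end{proof}

Let $\phi_t$ be the flow of a frozen ODE with root $z$. Apply (\ref{end}) without noise, error or motion, and let $a\to0$. This gives
\begin{equation}\label{flow}
\|\phi_{T_0}(x)-z\|\le\tfrac12\|x-z\|\qquad\text{if }\|x-z\|\le r .
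\end{equation}

\subsection{Bound on the probability of escape}

\begin{lem}\label{lem:out}
Under (A4) and $a\le1$, $\E[E_n^2]^{1/2}\le4\sigma\sqrt{T_0ad}$ and
\[
P(GE_n>r/4\,|\,\F_n)\le\pout:=5^d\exp\Big(-\frac{\Theta}{a\sigma^2}\Big).
\]
\end{lem}

\begin{proof}
If $\E X=0$ and $\E e^{|X|}\le2$, then $\E X^2\le2$, and for $0\le t\le1$,
\[
\E e^{tX}\le1+t^2\,\E[e^{|X|}-1-|X|]\le e^{t^2}.
\]
Hence $\E[\|M_{n+1}\|^2|\F_n]\le2\sigma^2d$, and Doob's inequality gives the first claim.

Let $\eta=r/(4G)$ and $t=\eta/(4a\sigma N)\le1$. For a unit vector $\theta$, the maximal inequality for the exponential supermartingale gives
\[
P\Big(\max_{j\le N}a\sum_{i=1}^j\langle\theta,M_{n+i}\rangle\ge\frac\eta2\,\Big|\,\F_n\Big)
\le\exp\Big(-\frac{t\eta}{2a\sigma}+Nt^2\Big)\le\exp\Big(-\frac{\Theta}{a\sigma^2}\Big).
\]
Sum this over a $\frac12$-net of the unit sphere with at most $5^d$ points.
\end{proof}

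\subsection{Bound on the probability of return}

Without contraction the iterate need not follow the ODE with high probability. We show that it does so with a probability that can still be much larger than $\pout$. Let $\ell=\lceil T/(Na)\rceil$ and $J=\ell N$. Then $T\le Ja\le2T$ and $\ell\le T$.

\begin{lem}\label{lem:in}
Assume (A1), (A3), (A4), $a\le1/3$ and $\Sigma\le\nu^2r^2/576$. On the event $\|x_n-z_n\|\le R$,
\[
P(\|x_{n+J}-z_{n+J}\|\le r\,|\,\F_n)\ge\pin:=\frac14\exp\Big(-\frac{72\,\Sigma}{\nu^2a\sigma^2}\Big).
\]
\end{lem}

\begin{proof}
Condition on $\F_n$ and shift time so that $n=0$. Let $u$ be the path from $x_0$ given by (A3), extended by $u(t)=z_0$ for $t>T$. The deviation $e_j=x_j-u(ja)$ satisfies $e_0=0$ and
\[
e_{j+1}=e_j+a\big[h_0(x_j)-h_0(u(ja))+p_j+M_{j+1}\big],
\]
where, for $j<J$,
\[
\|p_j\|\le\kappa_j:=\varepsilon^*+Jv+aB+\frac1a\int_{ja}^{(j+1)a}\|\dot u-h_0(u)\|\,dt .
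\]

Let $\varsigma$ be the first $j$ with $\|e_j\|>\nu r/3$. Put $t_j=3\|e_j\|/(\nu\sigma)\le1$ for $j<\varsigma$, and $t_j=0$ afterwards. Let $F_j$ be the event $\langle e_j,M_{j+1}\rangle<0$, and set
\[
Z_j=1+t_j\big(\mathbf 1_{F_j}-P(F_j|\F_j)\big)\in[0,2].
\]
Since $\E[Z_j|\F_j]=1$, the product $\prod_{j<J}Z_j$ is the density of a probability measure $Q$. By (A4), for $j<\varsigma\wedge J$,
\[
\E_Q[\langle e_j,M_{j+1}\rangle|\F_j]=-t_j\,\E[\langle-e_j,M_{j+1}\rangle^+|\F_j]\le-3\|e_j\|^2,
\]
and $\E_Q[\|M_{j+1}\|^2|\F_j]\le4\sigma^2d$. Next,
\begin{align*}
\|e_{j+1}\|^2\le{}&\|e_j\|^2+2a\big(\|e_j\|^2+\kappa_j\|e_j\|+\langle e_j,M_{j+1}\rangle\big)\\
&+3a^2\big(\|e_j\|^2+\kappa_j^2+\|M_{j+1}\|^2\big).
\end{align*}
Therefore, for $j<\varsigma\wedge J$,
\[
\E_Q[\|e_{j+1}\|^2|\F_j]\le(1-2a)\|e_j\|^2+2a\kappa_j^2+12a^2\sigma^2d .
\]
Sum over $j$, using the Cauchy--Schwarz inequality on the integrals in $\kappa_j$:
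\begin{align}
&\E_Q\|e_{\varsigma\wedge J}\|^2+2a\,\E_Q\sum_{j<\varsigma\wedge J}\|e_j\|^2\nonumber\\
&\qquad\le4\mathcal A+8T\Big(\varepsilon^*+\frac{2Tv}{a}+aB\Big)^2+24Ta\sigma^2d\le32\Sigma.\label{energy}
\end{align}

The first term in (\ref{energy}) gives $Q(\varsigma\le J)\le288\Sigma/(\nu r)^2\le\frac12$. The second controls the relative entropy $H$ of $Q$ with respect to $P$. Indeed,
\[
\E[Z_j\log Z_j|\F_j]\le\E[(Z_j-1)^2|\F_j]\le t_j^2/4,
\]
so $H\le36\Sigma/(\nu^2a\sigma^2)$. For $F=\{\varsigma>J\}$, the data processing inequality gives $H\ge Q(F)\log(1/P(F))-\log2$. Hence $P(F)\ge\frac14e^{-2H}\ge\pin$. On $F$,
\[
\|x_J-z_J\|\le\|e_J\|+Jv\le r/3+2\sqrt\Sigma\le r.\qedhere
\]
\end{proof}

\subsection{Bound for a scheme with restarts}

We turn to the setting of Section 2.2, with $r\le1/4$. Now no return time is given, and the noise may be degenerate. The algorithm runs two copies of (\ref{alg}) with $\varepsilon_n=0$. A \emph{sentinel} uses the odd times and keeps a rough location of the root. A \emph{follower} uses the even times and supplies the accuracy.

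Let $\rho=r/2$, $T_1=5T_0$, $N_1=\lfloor c_1/v\rfloor$ and $a_1=T_1/N_1$, where $c_1$ is a small constant. The sentinel stores a centre $X$, initially $z_0$, and repeats the following round.
\begin{enumerate}
\item Draw $U$ uniformly from the closed ball $\bar B(X,\rho)$. Run (\ref{alg}) from $U$ for $N_1$ steps of size $a_1$, and call the result $X'$.
\item If $\|X'-X\|\le\rho/2$ and $\|X'\|\le2$, accept $X'$ as the new centre. Otherwise restart, that is, draw the new centre uniformly from $\bar B(0,2)$.
\end{enumerate}

\begin{lem}\label{lem:sentinel}
For a suitable $c_1$ and all $v\le c$, the centre in force at time $n$ satisfies
\[
P(\|X-z_n\|>r/4)\le2\min\{n,e^{bd}\}\,e^{-c/v}.
\]
\end{lem}

\begin{proof}
Let $z$ and $\phi_t$ be the root and the frozen flow at the start of a round. Let $E$ be the largest norm of $a_1$ times a partial sum of the sentinel's noise in that round. Since $\|U-z\|\le4$, Gronwall's inequality over the fixed time $T_1$ gives
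\[
\|X'-\phi_{T_1}(U)\|\le b\,(E+a_1+N_1v).
\]
Take $c_1$ small and then $v$ small. The root then moves by at most $\rho/16$ in a round. Moreover, by (\ref{pinelis}) in the appendix,
\begin{equation}\label{accurate}
\|X'-\phi_{T_1}(U)\|\le\rho/16
\end{equation}
except with probability $q=2e^{-c/v}\le\frac12$, conditionally on the past and on $U$.

Call a round \emph{good} if $\|X-z\|\le\rho/4$ at its start. Throughout a good round the centre is within $r/4$ of the current root. A new centre within $\rho/8$ of $z$ makes the next round good, so a restart achieves this with probability at least $(\rho/16)^d$.

Suppose first that $\|X-z\|\le\rho$. Then $\|U-z\|\le r$, and (\ref{flow}) and (\ref{accurate}) give $\|X'-z\|\le\rho/8$. So either the next round is good or a restart occurs. If the present round is good, then $\|X'-X\|\le3\rho/8$, and $X'$ is accepted.

Suppose next that $\|X-z\|>\rho$. All trajectories converge to $z$, so $\phi_{T_1}$ cannot map $\bar B(X,\rho)$ into itself. Choose $u_0$ in this ball with $\|\phi_{T_1}(u_0)-X\|>\rho$. With probability at least $(e^{-T_1}/8)^d$ we have $\|U-u_0\|\le\rho e^{-T_1}/4$. Since $\phi_{T_1}$ is $e^{T_1}$-Lipschitz, (\ref{accurate}) then gives $\|X'-X\|>\rho/2$, and a restart occurs.

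Thus a good round is followed by a good one with conditional probability at least $1-q$. Any round is followed by a good one with conditional probability at least $p=\frac12(\rho e^{-T_1}/128)^d$. The probability $P_k$ that round $k$ is not good therefore satisfies $P_0=0$ and $P_{k+1}\le q+(1-p)P_k$. Hence $P_k\le q\min\{k,1/p\}$.
\end{proof}

The follower starts at $z_0$ and has stepsize $a=v^{2/3}$. After every $N$ of its steps it is compared with the centre $X$, and is moved to $X$ if their distance exceeds $r/2$. The estimate $\hat x_n$ is the projection of the follower onto the unit ball.

\begin{lem}\label{lem:follower}
For $v\le c$ and all $n$,
\[
\E\|\hat x_n-z_n\|^2\le b\big(v^{2/3}+\min\{n,e^{bd}\}e^{-c/v}\big).
\]
\end{lem}

\begin{proof}
Let $\bar p$ be the bound in Lemma \ref{lem:sentinel}. Consider the comparisons up to time $n$, and let $\Delta_k$ be the follower's error just after the $k$th. Then $\Delta_0=0$, and always $\Delta_k\le4$. If the centre is within $r/4$ of the root, a comparison does not increase the error and leaves it at most $r$.

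The follower sees a target of speed $2v$. By Doob's inequality, the quantity $D$ of Lemma \ref{lem:window} for one of its windows satisfies $\E D^2\le bv^{2/3}$. Hence also $P(GD>r/2)\le bv^{2/3}$. By (\ref{end}), $\Delta_{k+1}\le\frac12\Delta_k+GD$ outside an event of probability at most $2\bar p+bv^{2/3}$. Thus
\[
\E[\Delta_{k+1}^2]^{1/2}\le\tfrac12\E[\Delta_k^2]^{1/2}+b\,(v^{1/3}+\sqrt{\bar p}\,).
\]
This bounds the error at the comparisons. Between them, use (\ref{within}) in the same way. The projection does not increase the error and keeps it at most $2$, and the alternation of times adds at most $v$.
\end{proof}

\subsection{Lower bound for arbitrary algorithms}

We construct stable fields which, outside a cone containing the root, show its direction only through a weak signal. The ODE integrates this signal, while an algorithm loses it in the noise.

Let $k,m\ge1$, and write points of $(\R^k)^{m+1}$ as $x=(x^0,\dots,x^m)$. For a unit vector $w\in\R^k$ and $s\in\R^{m+1}$ put
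\[
w\otimes s=(s_0w,\dots,s_mw),\qquad\|x\|_w^2=\sum_i\langle w,x^i\rangle^2 .
\]
Let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis of $\R^{m+1}$. A matrix $S=(S_{ij})_{0\le i,j\le m}$ acts by $(Sx)^i=\sum_jS_{ij}x^j$. We use two choices of parameters, in which unlisted entries of $S$ vanish:
\begin{itemize}
\item[(I)] $m=1$, $\ 0<\delta\le1$, $\ S_{11}=1-\delta$, $\ \tau=1/\delta$;
\item[(II)] $\delta=4^{1-m}$, $\ S_{i+1,i}=4$ for $1\le i<m$, $\ \tau=10m$.
\end{itemize}
In both cases
\begin{equation}\label{Sprop}
\|e^{t(S-I)}\|\le e^{-t/\tau}\ \ (t\ge\tau),\qquad
\Big\|\delta\int_0^\tau e^{t(S-I)}\mathbf e_1\,dt\Big\|\ge\frac12 .
\end{equation}
This is immediate for (I). For (II), the matrix norm is at most $e^{-t}\sum_{j<m}(4t)^j/j!\le8^me^{-t/2}$. The last coordinate of the vector is $\int_0^{10m}e^{-t}t^{m-1}dt/(m-1)!$, which is at least $9/10$ by Markov's inequality.

Fix a smooth function $\zeta$ with $0\le\zeta'\le4$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
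\begin{gather*}
\chi(x)=1-\zeta(5\|x\|),\qquad \Psi_w(x)=\zeta(20\|x\|)\,\zeta(2\|x\|_w/\|x\|),\\
g_w(x)=-x+\chi(x)\big(Sx+\delta\,w\otimes\mathbf e_1\big)+\Psi_w(x)\,w\otimes\mathbf e_0 ,
\end{gather*}
with $\Psi_w(0)=0$. Then $\chi=1$ for $\|x\|\le\frac1{10}$ and $\chi=0$ for $\|x\|\ge\frac15$. Also $\Psi_w=0$ if $\|x\|_w\le\|x\|/4$, while $\Psi_w=1$ if $\|x\|_w\ge\|x\|/2$ and $\|x\|\ge\frac1{20}$.

The cutoffs are fixed smooth functions of $\|x\|^2$ and $\|x\|_w^2/\|x\|^2$, and are constant near the origin. Moreover $\|S\|\le4$, and $\|x\|_w/\|x\|$ is $1$-Lipschitz in $w$. So an absolute constant $\Lambda\ge4$ bounds the first two derivatives of $g_w$ and its Lipschitz constant in $w$.

\begin{lem}\label{lem:fields}
Let $z=w\otimes\mathbf e_0$. Then $g_w(x)=z-x$ for $\|x-z\|\le\frac12$. Every solution of $\dot x=g_w(x)$ satisfies
\[
\|x(t)-z\|\le9e^7e^{-t/\tau}\|x(0)-z\|,\qquad t\ge0 .
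\]
\end{lem}

\begin{proof}
If $\|x-z\|\le\frac12$, then $\|x\|\ge\frac12$ and $\|x\|_w\ge\langle x,z\rangle\ge\|x\|/2$. This proves the first claim.

We next show that if $\|x(0)\|\le2$, then $\dot x=z-x$ for $t\ge7\tau$. Evaluate $\chi$ and $\Psi_w$ along the solution, and write $x=f+w\otimes s$, where $f(0)=x(0)$, $s(0)=0$ and
\[
\dot f=-f+\chi Sf,\qquad \dot s=-s+\chi(Ss+\delta\mathbf e_1)+\Psi_w\mathbf e_0 .
\]
Since $S$ has nonnegative entries, $s\ge0$ and $\dot s\ge-s$ coordinatewise. Also $f(t)=e^{-t}\exp(S\int_0^t\chi)\,x(0)$, and this matrix is nonnegative and dominated entrywise by $e^{t(S-I)}$. By (\ref{Sprop}), $\|f\|\le\frac1{80}$ for $t\ge t_1:=\tau\log160$. Since $\|x\|_w\ge\|x\|-\|f\|$, it follows that
\begin{equation}\label{trigger}
t\ge t_1\text{ and }\|s\|\ge\tfrac1{16}\quad\Longrightarrow\quad\Psi_w=1 .
\end{equation}

At some $t_2\in[t_1,t_1+\tau]$ we have $\|x\|\ge\frac1{10}$. Otherwise $\chi=1$ on this interval, and (\ref{Sprop}) gives $\|s(t_1+\tau)\|\ge\frac12$, a contradiction. Thus $\|s(t_2)\|\ge\frac7{80}$, and $\|s\|\ge\frac1{16}$ for a further time $\log\frac75$. During this time $\dot s_0=1-s_0$ by (\ref{trigger}), so at its end $s_0\ge\frac27$. By (\ref{trigger}) again, $s_0\ge\frac27$ and $\Psi_w=1$ from then on. Hence $\|x\|>\frac15$, $\chi=0$ and $\dot x=z-x$. Finally, $t_1+\tau+\log\frac75\le7\tau$.

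Now let $\Delta=\|x(0)-z\|$. By the first claim we may assume $\Delta>\frac12$, so that $\|x(0)\|\le3\Delta$. When $\|x\|\ge1$ we have $\frac{d}{dt}\|x\|\le1-\|x\|$, and therefore $\|x(t)\|\le1+3\Delta e^{-t}$. Thus $\dot x=z-x$ from time $t_*=\log(3\Delta)+7\tau$ on. For $t\le t_*$ we have $1\le e^{(t_*-t)/\tau}\le3\Delta e^{7-t/\tau}$, whence
\[
\|x(t)-z\|\le2+3\Delta e^{-t}\le9e^7e^{-t/\tau}\Delta .
\]
After $t_*$ the distance decays at rate $1\ge1/\tau$.
\end{proof}

We now move $w$ at random. Let $k\ge2$, and split $\R^k$ into two orthogonal subspaces, each of dimension at least $k/3$. Let $W_0,W_1,\dots$ be independent and uniform on the unit spheres of the two subspaces alternately. For an integer $L\ge1$, call the times $jL\le n<(j+1)L$ \emph{epoch} $j$, and in it set
\[
w_n=W_j\cos\alpha_n+W_{j+1}\sin\alpha_n,\qquad\alpha_n=\tfrac\pi2\,\zeta(n/L-j).
\]
Then $\|w_n\|=1$ and $\|w_{n+1}-w_n\|\le7/L$. Let $V_n=\delta w_n+\xi_n$, where the $\xi_n$ are independent $\mathcal N(0,I_k/k)$ vectors.

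\begin{lem}\label{lem:hidden}
Suppose $L\delta^2\le1/384$, and let $n$ lie in epoch $j\ge1$. Let $u\in\R^k$ be a function of $W_0,\dots,W_{j-1}$, $V_0,\dots,V_{n-1}$ and independent randomness. Then
\[
P\big(|\langle w_n,u\rangle|>\|u\|/4\big)\le2e^{-k/384}.
\]
\end{lem}

\begin{proof}
Let $Q$ be the law under which $V_i=\xi_i$ for $(j-1)L\le i<n$, all else being unchanged. This alters at most $2L$ Gaussian means, each by $\delta$ in norm. Hence
\[
\E_Q[(dP/dQ)^2]\le e^{2L\delta^2k}\le e^{k/192}.
\]
Under $Q$, $u$ is independent of $(W_j,W_{j+1})$. A uniform unit vector $W$ in dimension $k'$ satisfies $\E e^{\langle W,y\rangle}\le e^{\|y\|^2/(2k')}$. So $\E e^{\langle w_n,y\rangle}\le e^{3\|y\|^2/(2k)}$, and the event has $Q$-probability at most $2e^{-k/96}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lem}\label{lem:lower}
Let $k\ge2$, $k(m+1)\le d$, $\beta\le1/\Lambda$, $r\le1/(4C)$ and $n_*=3L2^L$. Suppose that
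\[
L\delta^2\le\tfrac1{384},\qquad(n_*+1)(m+1)e^{-k/384}\le\tfrac18 .
\]
For every algorithm there is an instance of speed $7/L$, with fields of the form $g_w/\Lambda$, on which $\E\|\hat x_{n_*}-z_{n_*}\|^2\ge9/16$.
\end{lem}

\begin{proof}
Take $h_n=g_{w_n}/\Lambda$ and $z_n=w_n\otimes\mathbf e_0$. On any remaining coordinates use the field $-x/\Lambda$ without noise; these coordinates play no further role. Let $\eta_n\in\{0,1\}$ be independent fair bits. Answer the query $q$ at time $n$ by
\begin{equation}\label{oracle}
\Lambda^{-1}\big[-q+\chi(q)(Sq+V_n\otimes\mathbf e_1)+2\eta_n\Psi_{w_n}(q)\,z_n\big].
\end{equation}
Given $(W_j)$, the answer has mean $h_n(q)$. The noise has norm at most $(1+\|\xi_n\|)/\Lambda\le(3+\|\xi_n\|^2)/(2\Lambda)$, so $\E e^{\|M_{n+1}\|}\le e^{5/(2\Lambda)}\le2$. By Lemma \ref{lem:fields}, each realization of $(W_j)$ gives an instance.

Call an epoch \emph{silent} if all its bits vanish. With probability at least $1-e^{-3}$, one of the first $3\cdot2^L$ epochs is silent. Condition on bits for which this holds, and let $j_0$ be the first silent epoch.

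Consider a modified run, in which the last term of (\ref{oracle}) is deleted from time $j_0L$ on. In it, the query and the estimate at time $n$ are functions of $W_0,\dots,W_{j_0}$, $V_0,\dots,V_{n-1}$ and the private randomness. If $\|x\|_w>\|x\|/4$, then $|\langle w,x^i\rangle|>\|x^i\|/4$ for some $i$. By Lemma \ref{lem:hidden} and a union bound, with probability at least $3/4$ the modified run satisfies
\[
\|q_n\|_{w_n}\le\|q_n\|/4\ \ \text{for }(j_0+1)L\le n<n_*,\qquad
\|\hat x_{n_*}\|_{w_{n_*}}\le\|\hat x_{n_*}\|/4 .
\]
On this event every deleted term is zero, so by induction on time the true and modified runs agree up to $n_*$. Moreover
\[
\|\hat x_{n_*}-z_{n_*}\|^2\ge\|\hat x_{n_*}\|^2-\tfrac12\|\hat x_{n_*}\|+1\ge\tfrac{15}{16}.
\]
Averaged over $(W_j)$, the mean square error is at least $(1-e^{-3})\cdot\frac34\cdot\frac{15}{16}>\frac9{16}$. Some realization therefore has the required property.
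\end{proof}

\section{Main results}

The first theorem concerns the unmodified scheme.

\begin{thm}\label{thm:plain}
Assume (A1)--(A5), and suppose that
\[
a\le\frac{\beta}{32C^2},\qquad
\mathcal A+T\Big(\varepsilon^*+\frac{Tv}{a}+aB+\sigma\sqrt{ad}\Big)^2\le\frac{\nu^2\Theta}{154}.
\]
If $\|x_0-z_0\|\le r$, then for every $n\ge0$ the iterates (\ref{alg}) satisfy
\begin{align}
\E\big[\|x_n-z_n\|^2\big]^{1/2}\le{}&5CG\Big(\varepsilon^*+\frac{2T_0v}{a}+4\sigma\sqrt{T_0ad}\Big)\nonumber\\
&+5CC^*\Big(\frac{C^*}{R}+e^{-\Theta/(8a\sigma^2)}\Big)+2C\,2^{-\lfloor n/N\rfloor}\|x_0-z_0\| .\label{main}
\end{align}
For arbitrary $x_0$, the first two terms bound the $\limsup$ of the left side.
\end{thm}

\begin{proof}
The hypothesis says that $\Sigma\le\nu^2\Theta/154$, so Lemma \ref{lem:in} applies. It also gives $\varepsilon^*+Nv\le\sqrt\Sigma\le r/(4G)$. Let $P_k=P(\|x_{kN}-z_{kN}\|>r)$. By Lemmas \ref{lem:window} and \ref{lem:out}, an error of at most $r$ at time $kN$ is again at most $r$ at time $(k+1)N$, except with conditional probability $\pout$. By Markov's inequality, the error exceeds $R$ with probability at most $(C^*/R)^4$. Lemma \ref{lem:in} now gives
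\begin{equation}\label{flux}
P_{k+\ell}\le\ell\pout+(1-\pin)P_k+\pin(C^*/R)^4 .
\end{equation}
If $\|x_0-z_0\|\le r$, then $P_k\le\ell\pout$ for $k<\ell$. By induction,
\begin{equation}\label{lost}
P_k\le\frac{\ell\pout}{\pin}+\Big(\frac{C^*}{R}\Big)^4\qquad\text{for all }k .
\end{equation}
Since $\log(8\ell5^d)\le5Td\le5\Sigma/(a\sigma^2)$,
\[
\frac{2\ell\pout}{\pin}\le\exp\Big(-\frac{\Theta-77\Sigma/\nu^2}{a\sigma^2}\Big)\le e^{-\Theta/(2a\sigma^2)} .
\]
So the hypotheses of Lemma \ref{lem:window} fail at time $kN$ with probability at most
\[
P_k+\pout\le\bar p:=e^{-\Theta/(2a\sigma^2)}+(C^*/R)^4 .
\]
By H\"older's inequality, this failure contributes at most $C^*\bar p^{1/4}$ to the root mean square error at any time.

Let $\Delta_k=\E[\|x_{kN}-z_{kN}\|^2]^{1/2}$ and
\[
Z=G\big(\varepsilon^*+2T_0v/a+4\sigma\sqrt{T_0ad}\big)+C^*\bar p^{1/4}.
\]
Then (\ref{end}) and Lemma \ref{lem:out} give $\Delta_{k+1}\le\frac12\Delta_k+Z$, so $\Delta_k\le2^{-k}\Delta_0+2Z$. By (\ref{within}), the error for $kN\le n<(k+1)N$ is at most $2C\Delta_k+Z$. This yields (\ref{main}). For arbitrary $x_0$, (\ref{flux}) gives (\ref{lost}) for $\limsup_kP_k$, and the same argument applies.
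\end{proof}

The second theorem identifies the time scale separation that is necessary and sufficient for tracking.

\begin{thm}\label{thm:minimax}
Fix $C\ge1$, $0<\beta\le1/\Lambda$ and $0<r\le1/(4C)$, where $\Lambda$ is the absolute constant of Section 3.5. There are $b,c>0$ such that the following hold for all $d\ge1$, $3\le n\le\infty$ and $0<v\le1$.
\begin{enumerate}
\item[(a)] If $v\le c/\min\{d,\log n\}$, then $\mathcal R_n(v,d)\le b\,v^{1/3}$. Conversely, $\mathcal R_n(v,d)\ge c\,v^{1/3}$ whenever $n\ge v^{-2/3}$.
\item[(b)] If $v\ge b/\min\{d,\log n\}$, then $\frac34\le\mathcal R_n(v,d)\le1$.
\item[(c)] If $d\ge2$ and $v\ge b/\min\{d/\log d,\log n\}$, the lower bound $\frac34$ holds even among instances whose frozen flows satisfy
\[
\|\phi_t(x)-z\|\le b\,e^{-ct/\log d}\|x-z\|\qquad\text{for all }x\text{ and }t\ge0 .
\]
\end{enumerate}
In (b) and (c) the fields can be taken smooth, with first and second derivatives bounded by one.
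\end{thm}

\begin{proof}
The upper bound in (a) follows from Lemma \ref{lem:follower}. The lower bound is the usual two-point argument. Let $j_0=\lfloor v^{-2/3}\rfloor$, fix a unit vector $\theta$, and take
\[
h_j(x)=z_j-x,\qquad z_j=\pm v\min\{j,j_0\}\,\theta ,
\]
with $\mathcal N(0,\frac14)$ noise in the direction $\theta$. Up to time $j_0$, the laws of the observations for the two signs have relative entropy $\sum_{j<j_0}8v^2j^2\le8/3$. Every test of the sign therefore errs with probability bounded below, and the error at time $j_0$ is at least a constant times $vj_0\ge v^{1/3}/2$.

For (b) use choice (I), and for (c) use choice (II) with $m=\lceil\log d\rceil+4$. In both cases set
\[
k=\Big\lfloor\frac{d}{m+1}\Big\rfloor,\qquad L=\Big\lfloor\frac{\min\{k,\log n\}}{1000}\Big\rfloor ,
\]
and in (I) take $\delta=(384L)^{-1/2}$. Take $b$ large. Since $v\le1$, the hypothesis forces $d$ and $L$ to be large, and it gives $7/L\le v$. We have $L\delta^2\le1/384$ in both cases. Further, $n_*+1\le e^{2L}\le n$, and
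\[
(n_*+1)(m+1)e^{-k/384}\le(m+1)e^{k/500-k/384}\le\tfrac18 .
\]
Lemma \ref{lem:lower} gives the lower bound $\frac34$. Lemma \ref{lem:fields}, with $\tau=10m$, gives the stability estimate in (c).
\end{proof}

\medskip
\noindent\textbf{Remarks.} 1. Suppose that the frozen flows satisfy $\|\phi_t(x)-z\|\le Ce^{-\beta t}\|x-z\|$ globally. Then (A3) holds with
\[
R=a^{-1/2},\qquad B=CR,\qquad\mathcal A=4a,\qquad T=2T_0+\beta^{-1}\log(1/a).
\]
Theorem \ref{thm:plain} then gives the error $O(\varepsilon^*+v/a+\sqrt{ad})$ plus the transient. The implied constant is polynomial in $C,1/\beta,1/r,\sigma,C^*$. The bound applies once $\varepsilon^*+v/a+\sqrt{ad}$ is below an inverse polynomial in $C,1/\beta,1/r,\sigma,1/\nu$ and $\log(1/a)$.

2. Non-degeneracy cannot be omitted from Theorem \ref{thm:plain}. Take the fixed field $h=g_1/\Lambda$ of choice (II), with $k=1$, and any stepsize. At the origin let the noise vanish and let $\varepsilon_{n+1}=-h(0)$, so that the origin is absorbing. When $\|x_n-z\|<1$, let the noise send the iterate to the origin with a small fixed probability $p$, and otherwise take the value that makes its mean zero. Set all other noise and error terms to zero. For small $p$ the exponential moment bound holds, yet $\sum_nP(\|x_n-z\|<1)\le1/p$. Thus tracking fails although $\varepsilon^*\le4^{1-m}$ and the ODE has convergence time $O(m)$. For degenerate noise, an exponential restriction on $\varepsilon^*$ is unavoidable.

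3. On the instances in (c), the scheme (\ref{alg}) with added Gaussian noise attains the critical speed up to logarithmic factors. Take $a=c/(d\log d)$, $R=a^{-1/2}$ and $\mathcal A=4a$. The proof of Lemma \ref{lem:fields} gives $B=O(R)$ and $T=O(\log d)$. Also $C^*=O(1)$, because $h_n(x)+x/\Lambda$ is bounded. Theorem \ref{thm:plain} gives an all-time error $O((\log d)^{-1/2})$ for $v\le c/(d\log^{5/2}d)$.

4. The hard instances have the form studied in \cite{KBS}. The formula for $w_n$ defines a smooth curve $w(y)$ with $y=n/L$. Take $h(x,y)=g_{w(y)}(x)/\Lambda$, and let the scalar $y$ solve an autonomous ODE that has constant speed until time $n_*$ and stays bounded.

\section{Conclusion and Future Work}

An all-time tracking bound requires that returns to the root be much more likely than escapes from it, and contraction is only one way to ensure this. Non-degenerate noise does so for the unmodified scheme, under polynomial restrictions on the stepsize. For general martingale noise and merely stable fields, the necessary and sufficient time scale separation has order $\min\{d,\log n\}$.

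We do not know the optimal powers of $T$ in Theorem \ref{thm:plain}, or whether the factor $\log d$ in Theorem \ref{thm:minimax}(c) can be removed. It would also be useful to extend Lemma \ref{lem:in} to Markov noise.

\bigskip
\noindent\textbf{\large Appendix: A martingale concentration inequality}

\medskip
Pinelis \cite[Theorem 3.1]{Pin} proves that if $X_1,\dots,X_N$ are martingale differences in a Hilbert space, then for $t,x>0$,
\[
P\Big(\max_{j\le N}\Big\|\sum_{i\le j}X_i\Big\|\ge x\Big)
\le2e^{-tx}\Big\|\prod_{i\le N}\Big(1+\E\big[e^{t\|X_i\|}-1-t\|X_i\|\,\big|\,\F_{i-1}\big]\Big)\Big\|_\infty .
\]
If $\E[e^{\|X_i\|}|\F_{i-1}]\le2$ and $t\le1$, each factor is at most $1+t^2$. Taking $t=x/(2N)$ gives
\begin{equation}\label{pinelis}
P\Big(\max_{j\le N}\Big\|\sum_{i\le j}X_i\Big\|\ge x\Big)\le2e^{-x^2/(4N)},\qquad0<x\le2N .
\end{equation}

\end{document}
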